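# Online learning with finite total error: Real-time model predictive control of piecewise analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time model predictive controller stops its optimizer early, so persistent disturbances can cause an error at every sampling instant. We show that memory can make the sum of these errors finite, in every state dimension, without training data and without running a solver to convergence. We assume continuous piecewise analytic (subanalytic) dynamics and costs, a bounded closed loop, and an optimizer step that lowers the cost by at least a multiple of a power of the suboptimality. For strictly convex, coercive costs, one optimizer step per sample suffices. For nonconvex costs on a compact semialgebraic input set, $1+\lceil\log_2N\rceil$ steps suffice for horizon $N$, provided the descent assumption also holds for shorter horizons. In both cases the memory grows polylogarithmically with time. Alternatively, a fixed memory of size polylogarithmic in $1/\varepsilon$ gives accuracy $\varepsilon$ at all but polylogarithmically many instants. The results assume exact arithmetic, and their problem-dependent constants are not estimated.

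## 1 Introduction

Model predictive control (MPC) solves a parametric optimization problem at every sampling instant. If there is time for only a few iterations, the quality of the input depends on where they start. Schwenkel, Gharbi, Trimpe and Ebenbauer [1] construct this starting point from stored optimization data, and accept it only if it costs no more than the shifted previous solution. The comparison preserves stability. They prove that their warm starts become optimal at recurrent states, subject to an interiority condition in the linear case.

This leaves open how much performance is lost while learning, and how much must be stored. Interpolation between stored solutions suggests a pessimistic answer, because accuracy $\varepsilon$ then takes a number of points that is polynomial in $1/\varepsilon$, with an exponent proportional to the state dimension $n$. We ask whether the controller can instead lose only a finite amount over its whole lifetime.

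**Contributions** We answer this question for continuous piecewise analytic problems, assuming a bounded closed loop and a power-law version of the descent condition of [1].

- For strictly convex, coercive costs, one optimizer step and one additional subgradient per sample make the cost errors and the input errors summable (Theorem 6, Corollary 7). The states may arrive in any order and need not recur.
- For nonconvex costs on a compact semialgebraic input set, at most $1+\lceil\log_2N\rceil$ steps per sample make the cost errors summable, if the descent condition holds for every horizon up to $N$ (Theorem 9). The optimal law may be discontinuous.
- In both cases, if memory may grow linearly with time, the $t$-th largest error is at most $C\exp(-ct^{1/\kappa})$, where $\kappa$ depends only on the state and input dimensions. Deterministic warm starts built from past values and gradients cannot guarantee better than $\exp(-Ct^{1/n})$ (Proposition 8).

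The convex hull rule of [1] can have infinite total error under the same assumptions (Section 3.3). For the barrier-based linear MPC studied in [1], our assumptions hold under every bounded disturbance (Corollary 11).

The resources we economize are optimizer steps and memory. Our exponents are large, and we do not claim a practical saving in computing time.

**Related work** Stability of truncated optimization in feedback is studied in [2, 3, 4], using only the preceding solution as a warm start.

Quantitative results on stored or approximated solutions are typically polynomial in $1/\varepsilon$. This holds for the covering bounds in [5], the network sizes in [6], and the order $\varepsilon^{-n/2}$ of max-plus approximation [7]. Pan et al. [8] show that, with a fixed number of refinement steps, order $\varepsilon^{-n}$ stored solutions are necessary and sufficient for a class of smooth, strongly convex problems. Their hard instance changes with $\varepsilon$. Our bounds concern each fixed piecewise analytic problem, so there is no conflict.

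Finite exact descriptions of the law exist for quadratic [9] and polynomial [10] problems. Online collection of solutions [11, 12] and on-policy imitation [13] obtain their data from complete solves. Our learners receive only single optimizer steps.

Several ingredients are borrowed. Newman [14] discovered that rational functions resolve kinks quickly, and the quadrature construction we use is described in [15]. Ellipsoid updates were used for mistake bounds by Maass and Turán [16]. Discontinuous maps are represented as minimizers of polynomials in [17]. Our removal of exceptional sets adapts the shift-and-median device of [18]. What we add is a way to extract valid learning constraints from an unfinished optimization, and to combine accuracies so that the total error is finite.

**Outline** Section 2 introduces the setting and the learner. Sections 3 and 4 treat convex and nonconvex problems, Section 5 applies the result to barrier-based MPC, and Section 6 concludes.

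**Notation** Norms are Euclidean. *Subanalytic* means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$ [19]. The positive constants $c,C$ may change between occurrences.

## 2 Problem setting: Learning from unfinished optimization

### 2.1 Real-time MPC framework

Consider the system
$$x(k+1)=f(x(k),u(k))+w(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb U\subseteq\mathbb R^m,$$
with an unknown disturbance $w$. For $0\le i\le N$ and $U\in\mathbb U^i$, let
$$J_i(U,x)=\sum_{t=0}^{i-1}l(x_t,u_t)+F(x_i),\qquad x_0=x,\quad x_{t+1}=f(x_t,u_t),$$
and let $J_i^*(x)=\min_UJ_i(U,x)$. As in [1], state constraints enter through finite barrier or penalty terms.

The input sequence $U_k$ is computed for the predicted state $\xi_k=f(x(k-1),u(k-1))$. Two candidates in $\mathbb U^N$ are available: a temporal warm start $\Psi_{\rm tw}(U_{k-1},x(k-1))$ and a spatial warm start $S_k$ supplied by the memory. If $U_k^0$ is the cheaper one at $\xi_k$, the controller sets
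$$U_k=\Psi_N(U_k^0,\xi_k),\qquad u(k)=\Pi_0U_k.\tag{1}$$
Here $\Psi_N$ is one optimizer step and $\Pi_0$ selects the first input.

The usual requirement on the temporal warm start is
$$J_N(\Psi_{\rm tw}(U,x),f(x,\Pi_0U))\le J_N(U,x)-l(x,\Pi_0U).\tag{2}$$
The resulting nominal stability guarantee [1, Corollary 2] is independent of $S_k$. Our schemes therefore inherit it whenever its hypotheses hold.

### 2.2 Problem formulation and main idea

We want to bound the suboptimality
$$e_k=J_N(U_k,\xi_k)-J_N^*(\xi_k).$$
The controller cannot observe $e_k$, but it can observe the improvement
$$\Delta_k=J_N(S_k,\xi_k)-J_N(U_k,\xi_k).$$

**Assumption 1.** The maps $f,l,F$ are *piecewise analytic*: they are continuous, and their restrictions to every compact cube are subanalytic.

This class contains all real analytic maps and is closed under arithmetic, composition, maxima and minima, as long as denominators do not vanish. It includes norms, saturations, trigonometric models, relaxed logarithmic barriers, and ReLU or tanh networks.

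**Definition 2.** A map $\Psi_i:\mathbb U^i\times\mathbb R^n\to\mathbb U^i$ is a *descent step* if it never increases $J_i$ and, on each compact set, there are $C>0$ and $\theta\in(0,1]$ such that
$$J_i(U,x)-J_i^*(x)\le C\big[J_i(U,x)-J_i(\Psi_i(U,x),x)\big]^\theta.\tag{3}$$

In [1], the decrease is assumed to be at least a continuous function $\gamma\ge0$ that vanishes exactly at the minimizers. If $\gamma$ and $J_i-J_i^*$ are piecewise analytic, this implies (3) by the Łojasiewicz inequality. Linear convergence is the case $\theta=1$, and we do not require it.

**Assumption 3.** The closed loop satisfies $\|(U_k,\xi_k)\|\le R$ for all $k$.

Boundedness is also assumed in [1]. Our algorithms know neither $R$ nor the constants in (3).

The idea is to store constraints on the coefficients of a rational function. Such a function can be very accurate with few coefficients, and an inequality for its value becomes linear after multiplication by the denominator. We will show that each significant improvement $\Delta_k$ reveals such an inequality.

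**Lemma 4.** *Let $G$ be a continuous subanalytic real function on a compact cube $X\subset\mathbb R^\nu$. For each $\lambda\ge1$ there are polynomials $P$ and $Q\ge1$ with $|P/Q-G|\le e^{-\lambda}$ on $X$. Their degrees are at most $C\lambda^{3\nu+1}$, and the absolute values of their coefficients sum to at most $\exp(C\lambda^{3\nu+1})$, with $C$ independent of $\lambda$.*

The proof is in Appendix A. We have not tried to optimize the exponent.

For a *level* $j\ge1$, put
$$r_j=\exp(-2^j),\qquad\delta_j=r_j^{\,j^N},\qquad s_j=2^{(3\nu+2)j}.$$
A *learner of level $j$* for a map $G:X\to\mathbb R^b$ works in the coefficient space of pairs $(P,Q)$ of degree at most $s_j$, where $P$ is $\mathbb R^b$-valued and $Q$ is scalar. Let $d_j$ be the dimension of this space. The learner stores an ellipsoid, initially the ball of radius $e^{s_j}$ about zero. We always denote its center by $(P,Q)$.

A *cut* is a nonzero linear functional $h$ with $h(P,Q)\ge0$. On receiving it, the learner passes to the smallest ellipsoid containing the half on which $h\le h(P,Q)$. This takes $O(d_j^2)$ operations and multiplies the volume by less than $e^{-1/(2d_j+2)}$ [20].

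A pair $(P',Q')$ is a *model* if $Q'>0$ and $\|P'/Q'-G\|\le\delta_j$ on $X$. A cut is *valid* if $h\le0$ at every model. Each learner has a budget of $M_j=8d_j^2s_j^2$ cuts. Since $d_j=O(s_j^\nu)$,
$$M_1+\dots+M_j\le C2^{\kappa j},\qquad\kappa=\kappa(\nu):=(2\nu+2)(3\nu+2).\tag{4}$$

**Lemma 5.** *Let $G$ be continuous and subanalytic on $X$. For all sufficiently large $j$, a learner of level $j$ that receives only valid cuts never exhausts its budget.*

This is also proved in Appendix A.

Finally, fix a nondecreasing integer *schedule* $L(k)\ge1$. Level $j$ is *active* at time $k$ if $j\le L(k)$ and no learner of level $j$ or higher has exhausted its budget. The active levels form an interval, and only they receive cuts. If none is active, $S_k$ is the temporal warm start and nothing is learned.

## 3 Finite total error in convex MPC

In this section $\mathbb U=\mathbb R^m$. We assume that $J_N(\cdot,x)$ is strictly convex and that $J_N$ is *coercive*, meaning $J_N(U,x)\ge\alpha(\|U\|)$ for a function $\alpha$ tending to infinity. Joint convexity in $(U,x)$ is not needed.

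The minimizer $U^*(x)$ is then unique and locally bounded, hence continuous. Under Assumption 1 it is subanalytic on cubes, because its graph is defined by a first-order formula over bounded sets.

### 3.1 A spatial warm start based on rational feedback

Each level has one learner for $G=U^*$, with $\nu=n$. At the current state $\xi$, level $j$ proposes $W_j=P(\xi)/Q(\xi)$ if $Q(\xi)>0$, and $W_j=0$ otherwise. To *correct level $j$ in a direction $g\ne0$* means to send it the cut
$$h(P',Q')=\begin{cases}g^\top\big(P'(\xi)-Q'(\xi)W_j\big),&Q(\xi)>0,\\-Q'(\xi),&Q(\xi)\le0.\end{cases}$$
By the definition of a model, this cut is valid whenever
$$g^\top(W_j-U^*(\xi))\ge\delta_j\|g\|.\tag{5}$$

Always using the finest level would not bound the total error, since every new level may begin with large mistakes. We therefore trust a level only if it agrees with its predecessors.

> **Algorithm 1** (time $k$)
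>
> 1. Compute the proposals $W_j$ of the active levels at $\xi_k$.
> 2. Let $p$ be the smallest active level such that $p=L(k)$ or $\|W_{p+1}-W_p\|>r_p$. Set $S_k=W_p$.
> 3. Execute (1). Compute $\Delta_k$ and a subgradient $g\in\partial_UJ_N(S_k,\xi_k)$.
> 4. If $\Delta_k>\sqrt{\delta_p}$, correct level $p$ in direction $g$.
> 5. If $\Delta_k\le\sqrt{\delta_p}$ and $p<L(k)$, correct level $p+1$ in direction $W_{p+1}-W_p$.
> 6. Correct every active level $j<p$ with $\Delta_k>\sqrt{r_j}$ in direction $g$.

Lines 4 and 6 are well defined, because $\Delta_k>0$ implies $g\ne0$.

**Theorem 6.** *Let Assumptions 1 and 3 hold, let $J_N$ be strictly convex in $U$ and coercive, and let $\Psi_N$ be a descent step. Put $E_k=e_k+\|U_k-U^*(\xi_k)\|$ and $\kappa=\kappa(n)$. There are $c,C,j_0$ such that Algorithm 1 satisfies*
$$\#\{k:\ L(k)\ge j,\ E_k>\exp(-c2^j)\}\le C2^{\kappa j}\qquad\text{for all }j\ge j_0.\tag{6}$$
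*The constants depend only on the MPC problem, the optimizer and $R$.*

*Proof.* Fix a cube $X$ containing the ball of radius $R$. We suppress the index $k$ on $S,\Delta$ and the argument $\xi_k$.

Step 1) A small improvement certifies accuracy. Suppose $\Delta\le1$. Then $J_N(U_k^0)\le J_N(S)\le J_N(U_k)+1$, so $S$ and $U_k^0$ lie in a fixed compact set. The optimizer lowers the cost of $U_k^0$ by at most $\Delta$. Thus (3) gives $e_k\le C\Delta^\theta$, and $J_N(S)-J_N^*=e_k+\Delta$.

The function $\|U-U^*(x)\|$ vanishes wherever $J_N(U,x)-J_N^*(x)$ does. The Łojasiewicz inequality therefore provides $C_0,\vartheta>0$ with
$$E_k+\|S-U^*\|\le C_0\Delta^\vartheta\qquad\text{whenever }\Delta\le1.\tag{7}$$

Step 2) At large levels, the cuts in lines 4 and 6 are valid. By convexity and continuity, $J_N(\cdot,x)$ has a Lipschitz constant $\Lambda>0$ on the unit ball about $U^*(x)$, uniformly for $x\in X$. Suppose that
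$$\|W_j-S\|\le t,\qquad t+\delta_j\le1,\qquad\Delta\ge\Lambda(t+\delta_j).$$
The point $Z=U^*+(t+\delta_j)g/\|g\|$ satisfies
$$J_N(Z)\le J_N^*+\Delta\le J_N(S).$$
The subgradient inequality gives $g^\top(Z-S)\le0$. Hence $g^\top(S-U^*)\ge(t+\delta_j)\|g\|$, and (5) follows.

In line 4, take $t=0$ and note that $\sqrt{\delta_p}\ge\Lambda\delta_p$ for large $p$. In line 6, the choice of $p$ gives $\|W_j-S\|\le\sum_{i\ge j}r_i\le2r_j$. Take $t=2r_j$, and note that $\delta_j\le r_j$ and $\sqrt{r_j}\ge3\Lambda r_j$ for large $j$.

Step 3) At large levels, the cut in line 5 is valid. By (7) and $\delta_p\le r_p^{\,p}$,
$$\|W_p-U^*\|\le C_0r_p^{\,p\vartheta/2}\le r_p/2$$
for large $p$. The direction $v=W_{p+1}-W_p$ has norm greater than $r_p$, so
$$v^\top(W_{p+1}-U^*)\ge\|v\|^2-\|v\|r_p/2\ge\|v\|r_p/2\ge\delta_{p+1}\|v\|.$$
This is (5).

Step 4) Counting. By Steps 2 and 3 and Lemma 5, there is $j_0$ such that no level $j\ge j_0$ exhausts its budget. Such a level is active whenever $L(k)\ge j$.

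Suppose that $L(k)\ge j\ge j_0$ and $\Delta>\sqrt{r_j}$. If $p>j$, line 6 corrects level $j$. If $p=j$, line 4 does. If $p<j$, line 4 or 5 corrects level $p$ or $p+1$. In each case a level at most $j$ receives a cut. By (4), this happens at most $C2^{\kappa j}$ times.

At every other time with $L(k)\ge j$, (7) gives $E_k\le C_0r_j^{\vartheta/2}$. Take $c=\vartheta/4$ and increase $j_0$ if necessary. ∎

### 3.2 Memory and implementation

At time $k$, Algorithm 1 stores $O(2^{\kappa L(k)})$ real numbers. It uses the same order of arithmetic operations, together with one optimizer step, one subgradient and three cost evaluations. The schedule determines the tradeoff between memory and error.

**Corollary 7.** *Under the hypotheses of Theorem 6:*

*(i) For every sufficiently small $\varepsilon$, a constant schedule with memory $O(\log^\kappa(1/\varepsilon))$ gives $E_k\le\varepsilon$ at all but $O(\log^\kappa(1/\varepsilon))$ instants.*

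*(ii) For $L(k)=\lceil2\log_2\ln(k+2)\rceil$, the memory is $O(\log^{2\kappa}(k+2))$, and for every $\beta>0$,*
$$\sum_{k=1}^\infty E_k^\beta\le C_\beta<\infty.$$

*(iii) For $L(k)=\lceil\kappa^{-1}\log_2(k+1)\rceil$, the memory is $O(k)$, and the $t$-th largest of the errors $E_k$ is at most $C\exp(-ct^{1/\kappa})$.*

*All bounds are uniform over the runs satisfying Assumption 3.*

*Proof.* For (i), take the smallest $L\ge j_0$ with $\exp(-c2^L)\le\varepsilon$.

For the other parts, let $n_j=\#\{k:E_k>\exp(-c2^j)\}$, and note that $E_k$ is uniformly bounded. In (ii), $L(k)<j$ implies $k<\exp(2^{j/2})$. Hence $n_j\le\exp(2^{j/2})+C2^{\kappa j}$ for $j\ge j_0$, and
$$\sum_kE_k^\beta\le n_{j_0}\sup_kE_k^\beta+\sum_{j\ge j_0}n_{j+1}\exp(-\beta c2^j)<\infty.$$
In (iii), $L(k)<j$ implies $k<2^{\kappa j}$, so $n_j\le C2^{\kappa j}$. Given a large $t$, use the largest $j$ for which this bound is below $t$. ∎

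### 3.3 Example: Convex interpolation has infinite total error

Take $N=m=1$, $f(x,u)=x/2$, the temporal warm start $0$, and
$$l(x,u)=\|x\|^2+u^2+\max(0,2\|x\|^2-u)^2,\qquad F(x)=2\|x\|^2+5\|x\|^4.$$
The cost is jointly convex and (2) holds. Let $\Psi_1$ be a gradient step of size $1/8$. Any bounded sequence $(\xi_k)$ is produced by the bounded disturbance $w(k-1)=2\xi_{k+1}-\xi_k$. Comparison with the temporal warm start keeps $U_k$ bounded, so Theorem 6 applies.

Now use the convex hull rule of [1] on $X=[1,5/4]^n$, initialized with exact solutions at the vertices. For $x\in X$ and $u\le2n$, the suboptimality is $2(u-\|x\|^2)^2$, and $\Psi_1$ halves $u-\|x\|^2$.

Suppose all stored pairs satisfy $\|x_i\|^2\le u_i\le25n/16$. The rule forms convex combinations $\xi_k=\sum\mu_ix_i$ and $S_k=\sum\mu_iu_i$. Thus
$$\frac{9n}{16}\ge S_k-\|\xi_k\|^2\ge\sum_i\mu_i\|x_i-\xi_k\|^2\ge h_k^2,$$
where $h_k$ is the distance from $\xi_k$ to the stored states. The temporal warm start has input error at least $n$, so $S_k$ is selected. The new pair again satisfies the supposed inequalities, and $e_k\ge h_k^4/2$.

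Let $\xi_k$ run through the new points of successive dyadic grids in $X$. Then $h_k\ge ck^{-1/n}$ and $e_k\ge ck^{-4/n}$. There are at least order $\varepsilon^{-n/4}$ errors above $\varepsilon$, and $\sum e_k=\infty$ for $n\ge4$.

### 3.4 A lower bound

The stretched exponential in Corollary 7(iii) is unavoidable, and its exponent must deteriorate with $n$. Take $N=m=1$ and
$$f(x,u)=x/2,\qquad l(x,u)=\|x\|^2+(u-\varphi(x))^2,\qquad F(x)=4\|x\|^2.$$
Use the temporal warm start $0$ and a gradient step of size $1/4$.

**Proposition 8.** *Consider a deterministic, measurable scheme of the form (1) that accesses $\varphi$ only through values and gradients of $J_1$, at no more than $b$ points per sample. Suppose $S_k$ depends only on the states up to $\xi_k$ and on evaluations from earlier samples. Then there are an analytic $\varphi$ with $\varphi(0)=0$ and $\|\nabla\varphi\|\le1$, and a bounded disturbance, such that $e_k\ge\exp(-Ck^{1/n})$ for all large $k$.*

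*Proof.* With independent standard Gaussians $\omega_\alpha$, let
$$\varphi(x)=\sum_{\alpha\in\{1,2,\dots\}^n}e^{-|\alpha|}\omega_\alpha\prod_{i=1}^n\sin(\alpha_ix_i),\qquad|\alpha|=\sum_i\alpha_i.$$
This function is almost surely analytic, and $\|\nabla\varphi\|\le1$ everywhere with positive probability.

The evaluations before time $k$ are determined by at most $t=(n+1)bk$ linear functionals of $\varphi$, each chosen as a function of the earlier ones. Conditionally on these, $\varphi$ is Gaussian, and its covariance on $L^2([0,\pi]^n)$ differs from the prior covariance by rank at most $t$. The prior eigenvalues are proportional to $e^{-2|\alpha|}$. The conditional trace is at least the $(t+1)$-st largest of them, hence at least $\exp(-Ck^{1/n})$.

Consequently, at some rational point of the cube the conditional standard deviation $\sigma_k$ is at least $\exp(-Ck^{1/n})$. Let $\xi_k$ be the first such point in a fixed enumeration, and realize this sequence as in Section 3.3.

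The conditional probability that $\varphi(\xi_k)$ lies within $\sigma_k/k^2$ of $S_k$ or of $0$ is at most $2/k^2$. The optimizer halves the input error. By the Borel–Cantelli lemma, almost surely $e_k\ge\sigma_k^2/(4k^4)$ for all large $k$. Choose such a realization with $\|\nabla\varphi\|\le1$. ∎

## 4 Finite total error in nonconvex MPC

Now let $\mathbb U$ be a nonempty compact semialgebraic set, for example a box or a finite set. Gradients no longer locate the minimizer, and the optimal law may jump. We instead learn the functions
$$G_i(y,u)=l(y,u)+J_{i-1}^*(f(y,u)),\qquad i=1,\dots,N.$$
They are piecewise analytic, since minimization over a fixed compact semialgebraic set preserves this property.

### 4.1 A spatial warm start based on stagewise costs

Each level has $N$ learners, one for each $G_i$, with $\nu=n+m$. At a state $y$, a learner proposes an input $u\in\mathbb U$ with $Q(y,u)\le0$ if there is one. Otherwise it proposes a minimizer of $P(y,\cdot)/Q(y,\cdot)$ over $\mathbb U$.

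The *rollout* of a level starts at $y_N=\xi_k$. For $i=N,\dots,1$, it takes the proposal $v_i$ of learner $i$ at $y_i$ and sets $y_{i-1}=f(y_i,v_i)$. Write $T_i=(v_i,\dots,v_1)$ for its tails and $c_i=J_i(T_i,y_i)$ for their costs.

An observed cost only bounds $G_i$ from above. To obtain a lower bound, we look for a tail that the optimizer can improve although it cannot significantly improve the next shorter one. For level $j$, define the thresholds
$$\tau_i=r_j^{\,j^{N-i}},\qquad\text{so that}\quad\tau_N=r_j,\quad\tau_{i-1}=\tau_i^{\,j},\quad\tau_0=\delta_j.$$
Let $T_N'=U_k$, and let $T_i'=\Psi_i(T_i,y_i)$ for $1\le i<N$. Call $i\ge1$ *improvable* if $J_i(T_i',y_i)<c_i-\tau_i$. The index $0$ is not improvable.

> **Algorithm 2** (time $k$)
>
> 1. Let $S_k$ be the cheapest rollout of an active level, and execute (1).
> 2. Take the smallest active level $j$ with $\Delta_k>r_j$. If there is none, stop.
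> 3. For its rollout, find by bisection an improvable $i$ such that $i-1$ is not improvable.
> 4. Let $a=c_i-\tau_i/2$, $z=(y_i,v_i)$ and $z'=(y_i,\Pi_0T_i')$. Send learner $i$ of level $j$ the cut
> $$h(P',Q')=\begin{cases}-Q'(z),&Q(z)\le0,\\aQ'(z)-P'(z),&Q(z)>0,\ P(z)\le aQ(z),\\P'(z')-aQ'(z'),&\text{otherwise.}\end{cases}$$

In line 3, the index $N$ is improvable because $c_N\ge J_N(S_k,\xi_k)$. Bisection maintains an improvable upper endpoint and a non-improvable lower endpoint. It needs no monotonicity and uses at most $\lceil\log_2N\rceil$ optimizer steps.

In line 4, $h(P,Q)\ge0$ is immediate in the first two cases. In the third, $Q(y_i,\cdot)$ is positive on $\mathbb U$ and $v_i$ is a minimizer, so $P(z')/Q(z')\ge P(z)/Q(z)>a$.

**Theorem 9.** *Let Assumptions 1 and 3 hold, let $\mathbb U$ be compact and semialgebraic, and let $\Psi_1,\dots,\Psi_N$ be descent steps. Then Algorithm 2 satisfies (6) and all conclusions of Corollary 7, with $E_k=e_k$ and $\kappa=\kappa(n+m)$. It uses at most $1+\lceil\log_2N\rceil$ optimizer steps per sample.*

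*Proof.* Since $\xi_k$ is bounded and $\mathbb U$ is compact, all pairs $(y_i,u)$ with $u\in\mathbb U$ lie in a fixed cube $X$.

Step 1) At large levels, the cuts are valid. As $i$ is improvable,
$$G_i(z')\le J_i(T_i',y_i)<a-\tau_i/2.$$
As $i-1$ is not improvable, (3) gives
$$c_{i-1}-J_{i-1}^*(y_{i-1})\le C\tau_{i-1}^{\theta}=C\tau_i^{\,j\theta}\le\tau_i/4$$
for large $j$. For $i=1$ the left side is zero. Therefore
$$G_i(z)=c_i-\big(c_{i-1}-J_{i-1}^*(y_{i-1})\big)\ge a+\tau_i/4.$$
Also $\delta_j\le\tau_i^{\,j}\le\tau_i/4$ for large $j$. Every model thus has $P'(z)\ge aQ'(z)$ and $P'(z')\le aQ'(z')$, which proves validity in all three cases.

Step 2) Counting. By Lemma 5, no learner of a level $j\ge j_0$ exhausts its budget. If $L(k)\ge j\ge j_0$ and $\Delta_k>r_j$, line 2 selects a level at most $j$. This happens at most $N(M_1+\dots+M_j)\le C2^{\kappa j}$ times.

At every other time with $L(k)\ge j$, the optimizer lowers the cost of $U_k^0$ by at most $\Delta_k\le r_j$. Then (3) gives $e_k\le Cr_j^\theta$, which proves (6). The memory is again $O(2^{\kappa L(k)})$, so the proof of Corollary 7 applies unchanged. ∎

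Besides the optimizer steps, a sample requires at most $L(k)$ rollouts, which is $O(\log\log k)$ for the schedule in Corollary 7(ii). Each rollout minimizes $N$ stored rational functions in $m$ variables. For fixed $m$ and $\mathbb U$, such problems have arithmetic complexity polynomial in the degree [21].

**Remark 10.** Like the hypothesis in [1], condition (3) is strong for nonconvex costs, because the optimizer must make progress at nonglobal local minima. A weaker conclusion holds without it. Regard the entire sequence $U$ as a single input, so that the horizon is one and $\nu=n+Nm$. Step 1 then makes no use of (3). For *any* optimizer that does not increase the cost, $\Delta_k\le r_j$ at all but $C2^{\kappa(\nu)j}$ instants with $L(k)\ge j\ge j_0$. The price is that each proposal requires a minimization in $Nm$ variables.

### 4.2 Example: A discontinuous law

Let $n=m=N=1$, $\mathbb U=[-2,2]$ and $J_1(u,x)=(|u|-1)^2+xu+2|x|$. The minimizer jumps from $1$ to $-1$ as $x$ crosses zero.

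Let $\Psi_1$ update $a=|u|$ by a projected gradient step of size $1/4$ for $(a-1)^2-|x|a$ on $[0,2]$, and then choose the sign of $u$ so that $xu\le0$. This contracts the suboptimality by a fixed factor, so (3) holds with $\theta=1$. Theorem 9 gives $\sum e_k<\infty$ for every bounded state sequence, however often and however closely it passes the jump.

## 5 Application: Barrier-based linear MPC

Consider the linear setting of [1, 2]. Here $f(x,u)=Ax+Bu$, the terminal cost is positive definite and quadratic, and the stage cost is a positive definite quadratic plus recentered, quadratically relaxed logarithmic barriers. The temporal warm start satisfies (2).

The cost $J_N$ is piecewise analytic, nonnegative and strongly convex. It vanishes at the origin and has a globally Lipschitz gradient. Let $\Psi_N$ be a gradient step whose size is the reciprocal of that Lipschitz constant.

**Corollary 11.** *Use Algorithm 1 with the schedule of Corollary 7(ii). For every bounded disturbance,*
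$$\sum_{k=1}^\infty\big(e_k+\|U_k-U^*(\xi_k)\|\big)\le C,$$
*where $C$ depends only on the problem and on bounds for $\|(U_0,x(0))\|$ and $\sup_k\|w(k)\|$.*

*Proof.* The gradient step contracts suboptimality by a factor $\rho<1$, so only Assumption 3 remains to be checked. Put
$$a_k=J_N(U_k,x(k)),\qquad b_k=J_N(U_{k+1},\xi_{k+1}),\qquad l_k=l(x(k),u(k)).$$
By (2), $b_k\le a_k-l_k$. Since $J_N^*(\xi_{k+1})\le C\|\xi_{k+1}\|^2\le C_1l_k$, contraction also gives $b_k\le\rho a_k+C_1l_k$. Eliminating $l_k$ yields $b_k\le\sigma^2a_k$, with $\sigma^2=(\rho+C_1)/(1+C_1)<1$.

The square root of a nonnegative function with Lipschitz gradient is Lipschitz. Hence
$$\sqrt{a_{k+1}}\le\sigma\sqrt{a_k}+C\|w(k)\|.$$
Thus $a_k$ is bounded, and so is $(U_k,\xi_k)$. ∎

The real-time controller is therefore the exactly optimized controller plus a summable input perturbation. Suppose, in addition, that the exactly optimized loop has a finite incremental $\ell^1$ gain from input perturbations to $(x,u)$. Since $l$ is locally Lipschitz, the accumulated stage costs of the two loops then differ by a constant independent of the length of the run, for the same initial condition and disturbance.

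## 6 Conclusion and outlook

For piecewise analytic MPC problems, under the descent and boundedness assumptions of Theorems 6 and 9, stopping the optimizer early need cost only a finite total error. The memory must keep the inequalities that each optimizer step reveals, since convex interpolation of the iterates can have infinite total error.

Three questions remain. The exponent $\kappa$ is quadratic in the dimension, whereas Proposition 8 only forces it to be linear. The constants come from subanalytic geometry and may be very large, so explicit bounds and a finite-precision analysis are needed before implementation. Finally, hard state constraints would require the warm starts to be feasible as well as accurate.

## A Proofs

We use the basic theory of subanalytic sets [19, 22]: closure under first-order definitions, cell decomposition, and continuity of subanalytic functions off a closed set of lower dimension. We also use the following results.

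**(F1) Power bounds** [19]. A positive subanalytic function on $(0,1]$ lies between $t^p$ and $t^{-p}$ for some $p$ and all small $t$. If $g,h$ are continuous and subanalytic on a compact set and $h$ vanishes wherever $g$ does, then $|h|\le C|g|^\theta$ for some $\theta>0$. The latter is the Łojasiewicz inequality.

**(F2) Good directions** [22, Chapters 3 and 7]. If $Z\subset\mathbb R^\nu$ is subanalytic of dimension less than $\nu$, there are a unit vector $v$ and an integer $b\ge1$ such that every line parallel to $v$ meets $Z$ in at most $b$ points.

**(F3) Preparation** (Parusiński; Lion and Rolin; see [23, 24]). Let $\varphi(x',t)$ be subanalytic on $\mathbb R^{\nu-1}\times\mathbb R$. Up to a set of dimension less than $\nu$, the space is a finite disjoint union of subanalytic sets $A$ on each of which
$$\varphi=b_0(x')|t-\zeta(x')|^{q_0}H(\psi),\qquad\psi=\big(b_i(x')|t-\zeta(x')|^{q_i}\big)_{i=1}^r.$$
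Here the $b_i$ and $\zeta$ are subanalytic, the $q_i$ are rational, $t\ne\zeta(x')$ on $A$, the map $\psi$ is bounded on $A$, and $H$ is analytic near the closure of $\psi(A)$.

*Proof of Lemma 4.* A *fraction* is a quotient of polynomials whose denominator is at least $1$ everywhere. Its *degree* is the larger of the two degrees, and its *height* is the logarithm of the larger coefficient $\ell^1$ norm. Its *size* is the maximum of degree and height.

Substitute $r$ fractions $P_i/Q_i$ of size at most $\sigma$ into a fraction of degree $D$ and height $h$. Multiplying numerator and denominator by $\prod Q_i^D$ gives a fraction of size at most
$$h+rD\sigma.\tag{8}$$

Step 1) Approximation away from a thin set. Fix a cube $I\subset\mathbb R^\nu$. A *wall* is a nonempty closed subanalytic set $Z$ of dimension less than $\nu$. Put
$$I(Z,\lambda)=\{x\in I:\operatorname{dist}(x,Z)\ge e^{-\lambda}\}.$$
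For $a\ge1$, let $\mathcal A_a$ consist of the subanalytic functions on $\mathbb R^\nu$ that have a wall $Z$ with the following property: for each $\lambda\ge1$, a fraction of size $O(\lambda^a)$ approximates the function within $e^{-\lambda}$ on $I(Z,\lambda)$.

Walls may be enlarged, so finitely many functions have a common wall. Since $I(Z,\lambda)$ increases with $\lambda$, the accuracy can be improved to $e^{-K\lambda}$ for any fixed $K$.

Let $\varphi^\dagger=1/\varphi$ where $\varphi\ne0$, and $\varphi^\dagger=0$ elsewhere. Choose a wall off which both functions are continuous. The supremum of $|\varphi|+|\varphi^\dagger|$ over the points of $I$ at distance at least $t$ from that wall is finite, monotone and subanalytic in $t$. By (F1),
$$|\varphi|+|\varphi^\dagger|\le e^{K\lambda}\quad\text{on }I(Z,\lambda)\tag{9}$$
for some $K$ and all $\lambda\ge1$.

Step 2) Closure properties.

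(a) The class $\mathcal A_a$ is closed under sums, products and $\dagger$. Sums and products follow from (8) and (9). For $\dagger$, use $y/(y^2+\eta^2)$, which after scaling is a fraction of degree two. By (9), its value at $y=\varphi$ differs from $\varphi^\dagger$ by at most $\eta^2e^{3K\lambda}$. Its Lipschitz constant is $\eta^{-2}$. Choose $\eta^2=e^{-(3K+1)\lambda}/2$, approximate $\varphi$ within $\eta^2e^{-\lambda}/2$, and apply (8).

(b) Suppose the components of $\psi$ belong to $\mathcal A_a$, and $\psi$ takes values in the box of radius $\varrho$ about $y_0$. If the Taylor series of $H$ at $y_0$ converges absolutely to $H$ on the box of radius $4\varrho$, then $H\circ\psi\in\mathcal A_{a+1}$. Indeed, truncation at degree $D$ has error $O(2^{-D})$ on the box of radius $2\varrho$, and has height $O(D)$. The function $H$ is Lipschitz on that box. Take $D=O(\lambda)$ and apply (8).

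(c) If $\varphi\in\mathcal A_a$ and $\beta\in(0,1]$ is rational, then $|\varphi|^\beta\in\mathcal A_{a+2}$. With $\alpha=\beta/2$,
$$|y|^\beta=\frac{\sin\pi\alpha}{\pi}\int_{-\infty}^\infty\frac{e^{(\alpha-1)s}y^2}{1+e^{-s}y^2}\,ds.$$
For $y\ne0$, the integrand is $|y|^\beta$ times a real translate of $e^{\alpha s}/(1+e^s)$. This last function is analytic for $|\operatorname{Im}s|\le\pi/2$ and bounded there by $e^{-\alpha|\operatorname{Re}s|}$. By Poisson summation, the trapezoidal rule with step $1/\lambda$ has relative error $O(e^{-\pi^2\lambda})$.

For $|y|\le e^\lambda$ and a sufficiently large constant $K'$, omitting the nodes with $|s|>K'\lambda$ adds an error $O(e^{-\lambda})$. The remaining $O(\lambda^2)$ terms form a fraction of degree $O(\lambda^2)$ and height $O(\lambda^3)$, which is exact at $y=0$. Replace $\lambda$ by a constant multiple, and use (8), (9) and the Hölder continuity of $|y|^\beta$.

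By (a) and (c), all rational powers of $|\varphi|$ belong to $\mathcal A_{a+2}$, with negative powers set to zero where $\varphi=0$. So do $\operatorname{sgn}\varphi=|\varphi|\varphi^\dagger$ and
$$\mathbf 1_{\{\varphi>0\}}=\tfrac12\big((\operatorname{sgn}\varphi)^2+\operatorname{sgn}\varphi\big).$$

Step 3) Every subanalytic function belongs to $\mathcal A_{3\nu+1}$. We use induction on $\nu$. Put $a=3\nu-2$. The coordinate $t$ belongs to $\mathcal A_a$. So does every subanalytic function of $x'$ alone, by the induction hypothesis or, when $\nu=1$, because it is constant.

Off a wall, every subanalytic set is a disjoint union of finitely many open cells
$$\{x'\in B,\ \zeta_1(x')<t<\zeta_2(x')\},$$
where either bound may be absent. By Step 2, its indicator belongs to $\mathcal A_{a+2}$.

Now apply (F3), extending the functions of $x'$ by zero. Since the closure of $\psi(A)$ is compact, we may subdivide $A$ into finitely many subanalytic sets on each of which $\psi$ lies in a box as in (b). The contribution of one such set to $\varphi$ is
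$$\mathbf 1_A\,b_0\,|t-\zeta|^{q_0}\,H\big(y_0+\mathbf 1_A(\psi-y_0)\big).$$
The arguments of $H$ and the other factors belong to $\mathcal A_{a+2}$. The product belongs to $\mathcal A_{a+3}$, and these products sum to $\varphi$ off a wall.

Step 4) Removing the wall. Extend $G$ to $\mathbb R^\nu$ by nearest-point projection onto $X$. The extension is subanalytic and, by (F1), Hölder continuous. Apply Step 3 on $I=X+[-1,1]^\nu$ to obtain a wall $Z$, and take $v,b$ from (F2).

For $x\in X$ and $t\in(0,1]$, consider the points
$$x_i=x+\frac{it}{2b}\,v,\qquad i=0,\dots,2b.$$
At least $b+1$ of them lie outside $Z$. The $(b+1)$-st largest of their distances to $Z$ is therefore positive. It is continuous in $x$, so its minimum over $X$ is a positive subanalytic function of $t$. By (F1), this minimum is at least $t^p$ for small $t$.

Put $\tau=e^{-\lambda}$ and $t=e^{-K\lambda}$, with $K$ so large that this bound applies and $|G(x_i)-G(x)|\le\tau/2$. Evaluate the fraction from Step 3, with parameter $\max(pK,2)\lambda$, at the points $x_i$. We obtain fractions $Y_0(x),\dots,Y_{2b}(x)$ of size $O(\lambda^{3\nu+1})$. At every $x\in X$, at least $b+1$ of them are within $\tau$ of $G(x)$. Call their indices *good*.

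For each set $\Sigma\subset\{0,\dots,2b\}$ with $b+1$ elements, put
$$D_\Sigma=1+\tau^{-2}\sum_{i,i'\in\Sigma,\ i<i'}(Y_i-Y_{i'})^2,\qquad\text{and let}\qquad Y=\frac{\sum_\Sigma Y_{\min\Sigma}/D_\Sigma}{\sum_\Sigma1/D_\Sigma}.$$
Every $\Sigma$ contains a good index, so
$$|Y_{\min\Sigma}-G|\le\tau+\tau\sqrt{D_\Sigma-1}\le2\tau D_\Sigma.$$
Some $\Sigma$ consists entirely of good indices and has $D_\Sigma\le1+2b(b+1)$. Consequently $|Y-G|\le C\tau$ on all of $X$.

After multiplying its numerator and denominator by $\prod D_\Sigma$, the expression $Y$ is a fraction in the $Y_i$ of bounded degree and height $O(\lambda)$. By (8), its size as a fraction in $x$ is $O(\lambda^{3\nu+1})$. Increasing $\lambda$ by a constant completes the proof. ∎

*Proof of Lemma 5.* Write $s=s_j$ and $d=d_j$. Since $\ln(1/\delta_j)=j^N2^j$, we have $\ln^{3\nu+1}(1/\delta_j)=o(s)$. Apply Lemma 4 to each component of $G$ and pass to a common denominator. For large $j$, this gives a pair $(P^*,Q^*)$ of degree at most $s$ and coefficient norm at most $e^s/2$, with
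$$Q^*\ge1,\qquad\|P^*/Q^*-G\|\le\delta_j/2\quad\text{on }X.$$

Let $X\subseteq[-\varrho,\varrho]^\nu$ with $\varrho\ge1$. A coefficient perturbation of norm at most $e^{-s^2}$ changes the values of $P^*$ and $Q^*$ on $X$ by at most $\eta=\sqrt d\,\varrho^se^{-s^2}$. For large $j$, the denominator stays above $1/2$, and the quotient changes by at most
$$2\eta\big(2+\max_X\|G\|\big)\le\delta_j/2.$$
The models therefore contain a ball of radius $e^{-s^2}$ inside the initial ellipsoid.

Valid cuts retain this ball, so they can lower the logarithm of the volume by at most $d(s+s^2)$ in total. But $M_j$ cuts would lower it by more than
$$\frac{8d^2s^2}{2d+2}\ge2ds^2\ge d(s+s^2).$$
Hence the budget is never exhausted. ∎
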